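# VARIATIONAL SUM OF SUBDIFFERENTIALS OF CONVEX FUNCTIONS WITH DISJOINT DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a reflexive Banach space, the variational sum of the subdifferentials of two proper lower semicontinuous convex functions $f$ and $g$ equals $\partial(f+g)$ when their domains meet. We study what happens when they do not. The sum is always an intersection of subdifferentials, and in a separable space of infinite dimension every nonempty such intersection occurs. Its dependence on the norm is governed by the rate at which $f(u)+g(v)$ must diverge when $u,v$ stay bounded and $\|u-v\|\le\delta\to0$. If this rate is $\kappa\log(1/\delta)$, and the sums formed with two norms of distortion $d$ are maximal monotone, then their potentials differ by a function of oscillation at most $\kappa\log d$. The constant is sharp. Under any superlogarithmic bound on the rate, and for any two nonproportional equivalent norms, the potentials may be arbitrary proper closed convex functions with domains in a suitable subspace of codimension two.

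## 1. Introduction

Throughout, $X$ is a nonzero real reflexive Banach space with dual $X^*$ and closed unit ball $B_X$. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$, and $\Psi_A$ for the indicator function of a set $A$. Operators are identified with their graphs, and limits of graphs refer to the norm of $X\times X^*$. By Rockafellar's theorem [13], the subdifferential of $h\in\Gamma(X)$ is maximal monotone and determines $h$ up to an additive constant.

For $f\in\Gamma(X)$ and $\lambda>0$ put
$$f_\lambda(x)=\min\Big\{f(u)+\frac1{2\lambda}\|x-u\|^2:u\in X\Big\},\qquad f_0=f.$$
A minimizer $u$ is called a proximal point of $x$. For such a point and any $u^*\in\partial f_\lambda(x)$,
$$u^*\in\partial f(u),\qquad \|x-u\|=\lambda\|u^*\|.\tag{1}$$
Since $f_\lambda$ is continuous, $\partial f_\lambda+\partial g_\mu=\partial(f_\lambda+g_\mu)$ for $f,g\in\Gamma(X)$ whenever $\lambda+\mu>0$. The variational sum of $\partial f$ and $\partial g$ is the closed monotone operator
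$$T=\partial f\underset{v}{+}\partial g=\liminf_{\lambda,\mu\to0^+}(\partial f_\lambda+\partial g_\mu).$$
It consists of the pairs whose distance to the graph of $\partial f_\lambda+\partial g_\mu$ tends to zero. It was identified by Attouch, Baillon and Théra [2] in Hilbert spaces and by Jourani [9] in reflexive spaces (see also [12]).

**Theorem 1.1** ([2, 9]) *If $f,g\in\Gamma(X)$ and $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, then*
$$T=\limsup_{\lambda,\mu\to0^+}(\partial f_\lambda+\partial g_\mu)=\lim_{\lambda\to0^+}(\partial f_\lambda+\partial g)=\partial(f+g).$$

In particular, $T$ is then maximal monotone and independent of the norm. We ask what remains when the one hypothesis on the domains is removed.

Subdifferentials ignore constants, so $T$ may be nonempty although $f+g\equiv+\infty$. For example, on $L^2(0,1)$ let $f$ and $g$ be the integral $\frac12\int|u'|^2$ with boundary values $0$ and $1$ respectively. Then $g=f(\cdot-1)$ and $\partial f_\lambda$ is linear, so
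$$\partial f_\lambda+\partial g_\lambda=2\,\partial f_\lambda(\cdot-\tfrac12).$$
By Theorem 2.2 below, $T$ is the operator $-2u''$ with boundary values $\frac12$.

To measure the incompatibility of $f$ and $g$, set
$$e_R(\delta)=\inf\{f(u)+g(v):\|u-v\|\le\delta,\ \|v\|\le R\},$$
$$\kappa(f,g)=\inf_{R>0}\ \liminf_{\delta\to0^+}\frac{e_R(\delta)}{\log(1/\delta)}\in[0,+\infty].$$
The number $\kappa(f,g)$ is the same for all equivalent norms. We say that $(f,g)$ has *growth at most $\omega$* if, for some $R$, we have $e_R(\delta)\le\omega(\delta)$ for all small $\delta$. By weak compactness, the domains meet exactly when $e_R(\delta)$ stays bounded as $\delta\to0^+$ for some $R$.

In Section 2 we show that $T$ is always an intersection of subdifferentials. So if it is maximal monotone, then $T=\partial h$ for a function $h$ that we call the *renormalized sum*.

Section 3 contains the main result: logarithmic growth is the threshold for the dependence of $h$ on the norm. Suppose that the renormalized sum exists for two equivalent norms.

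- If $\kappa(f,g)=0$, the two sums agree up to a constant, and their subdifferential is given by a sequential formula that is the same for all equivalent norms.
- If $\kappa(f,g)<\infty$, they differ by a bounded function, with a sharp bound.
- Under any superlogarithmic growth bound, they can be prescribed independently, among functions with domains in a suitable subspace of codimension two.

In Section 4 we find, in separable spaces, all nonempty operators $T$ arising from disjoint domains. Each of them arises with arbitrarily slow growth.

The closest earlier work is that of García and Lassonde [8], extended to general Banach spaces in [5]. They prove that lower limits of maximal monotone operators are representable and, in finite dimensions, are intersections of maximal monotone operators. Their Section 5 contains the only computation with disjoint domains that we know of: for $\Psi_{\{-1\}}$ and $\Psi_{\{1\}}$, the variational sum is empty while $\liminf(\partial f_\lambda+\partial g)$ is not. Bauschke, Hare and Moursi [3] treat inconsistent sums differently, by shifting the operators. The subtraction of a divergent constant is familiar from renormalized energies [4]. Our two lemmas in Section 2 adapt Lemma 2.1 of [9] and the ideas behind Attouch's theorem on the convergence of subdifferentials [1].

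## 2. Variational sum without a common point

Fix $f,g\in\Gamma(X)$ and put
$$C=\overline{\operatorname{dom}f}\cap\overline{\operatorname{dom}g},\qquad \Phi_\nu(u,v)=f(u)+g(v)+\frac{\|u-v\|^2}{2\nu}.$$

**Theorem 2.2**

1. *If $C=\emptyset$, then $T=\emptyset$.*
2. *If $C\ne\emptyset$, then*
$$T=\liminf_{\nu\to0^+}(\partial f_\nu+\partial g)=\liminf_{\nu\to0^+}(\partial f+\partial g_\nu)=\liminf_{\nu\to0^+}(\partial f_\nu+\partial g_\nu).$$
3. *$T$ is an intersection of subdifferentials of functions in $\Gamma(X)$. If $\dim X<\infty$ and $T\neq\emptyset$, these functions can be chosen with domains in $C$.*

We need two lemmas and the following consequence of Ekeland's principle [7], applied on the ball $x+B_X$.

**(E)** *Let $\psi\in\Gamma(X)$ be finite at $w$, with $\psi(w)\le\inf_{x+B_X}\psi+\varepsilon$ and $\|w-x\|+\sqrt\varepsilon<1$. Then there is $(w',w^*)\in\partial\psi$ with $\|w'-w\|\le\sqrt\varepsilon$ and $\|w^*\|\le\sqrt\varepsilon$.*

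**Lemma 2.1** *For $(\phi_n)\subset\Gamma(X)$ and $(x,x^*)\in X\times X^*$, the following are equivalent:*

1. *$(x,x^*)\in\liminf\partial\phi_n$;*
2. *there is a sequence $w_n\to x$, said to be adapted to $(x,x^*)$, such that $\phi_n(w_n)$ is eventually finite and, for every bounded sequence $(w_n')$,*
$$\liminf\,[\phi_n(w_n')-\phi_n(w_n)-\langle x^*,w_n'-x\rangle]\ge0.$$

*Suppose that $C\ne\emptyset$ and $\phi_n=f_{\lambda_n}+g_{\mu_n}$, where $\lambda_n,\mu_n\ge0$ and $0<\nu_n:=\lambda_n+\mu_n\to0$. Then these assertions are also equivalent to:*

3. *there are $u_n,v_n\to x$ such that $\Phi_{\nu_n}(u_n,v_n)$ is eventually finite and, for all bounded sequences with $u_n'-v_n'\to0$,*
$$\liminf\,[\Phi_{\nu_n}(u_n',v_n')-\Phi_{\nu_n}(u_n,v_n)-\langle x^*,u_n'-x\rangle]\ge0.$$

**Proof.** If $(x_n,x_n^*)\in\partial\phi_n$ tends to $(x,x^*)$, then $(x_n)$ is adapted. Conversely, an adapted sequence minimizes $\phi_n-x^*$ on $x+B_X$ up to errors tending to zero, and (E) gives assertion 1.

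For assertion 3 we make four observations.

(a) At the barycenter $w=(\mu_nu+\lambda_nv)/\nu_n$ we have $\phi_n(w)\le\Phi_{\nu_n}(u,v)$.

(b) Let $u,v$ be proximal points of $w$ for $f_{\lambda_n}$ and $g_{\mu_n}$, a zero parameter giving the point $w$ itself. Put $t=\|u-w\|+\|v-w\|$. By the Cauchy–Schwarz inequality,
$$\phi_n(w)\ge f(u)+g(v)+\frac{t^2}{2\nu_n}\ge\Phi_{\nu_n}(u,v).$$

(c) If $(w_n)$ is bounded and $\limsup\nu_n\phi_n(w_n)\le0$, then the corresponding $t_n$ tend to $0$. Indeed, $f$ and $g$ have continuous affine minorants, so $t_n^2/2\le\nu_n\phi_n(w_n)+K\nu_n(1+t_n)$ for some constant $K$.

(d) Given $\bar x\in C$, there are $\bar u_n,\bar v_n\to\bar x$ with $\nu_n\Phi_{\nu_n}(\bar u_n,\bar v_n)\to0$. It suffices to approach $\bar x$ slowly enough within the two domains. Testing against these points and their barycenters gives $\limsup\nu_n\phi_n(w_n)\le0$ in assertion 2, and $\limsup\nu_n\Phi_{\nu_n}(u_n,v_n)\le0$ in assertion 3.

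$2\Rightarrow3$. Let $u_n,v_n$ be proximal points of $w_n$. They tend to $x$ by (c) and (d). If $w_n'$ is the barycenter of $u_n',v_n'$, then (a) and (b) give
$$\Phi_{\nu_n}(u_n',v_n')\ge\phi_n(w_n')\ge\Phi_{\nu_n}(u_n,v_n)+\langle x^*,u_n'-x\rangle-o(1).$$

$3\Rightarrow2$. Let $w_n$ be the barycenter of $u_n,v_n$. If $(w_n)$ is not adapted, then by (a) there are $\varepsilon>0$ and a bounded sequence $(w_n')$ such that, along a subsequence,
$$\phi_n(w_n')\le\Phi_{\nu_n}(u_n,v_n)+\langle x^*,w_n'-x\rangle-\varepsilon.$$
By (b), (c) and (d), the proximal points of $w_n'$ contradict assertion 3. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultralimit* of a sequence $(\phi_n)\subset\Gamma(X)$ is
$$k(w)=\sup_{r>0}\ \lim_{\mathcal U}\ \inf_{w+rB_X}\phi_n\in[-\infty,+\infty].$$
It is convex and lower semicontinuous, depends monotonically on $(\phi_n)$, and is the same for all equivalent norms.

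**Lemma 2.2** *If $(x_n)$ is adapted to $(x,x^*)$, then $k(x)=\lim_{\mathcal U}\phi_n(x_n)$ and $k\ge k(x)+\langle x^*,\cdot-x\rangle$. Thus $k$ is proper if this limit is finite, and $\liminf\partial\phi_n\subset\partial k$ whenever $k$ is proper.*

**Proof.** For $r>0$ and $w\in X$,
$$\inf_{w+rB_X}\phi_n\ge\phi_n(x_n)+\langle x^*,w-x\rangle-r\|x^*\|-o(1).$$
Moreover, $\inf_{x+rB_X}\phi_n\le\phi_n(x_n)$ for large $n$. Pass to the limit along $\mathcal U$ and let $r\to0$. ∎

**Proof of Theorem 2.2.** *Part 1.* Let $(x,x^*)\in T$, $\lambda_n=1/n$ and $\mu_n=1/n^2$. Take $x_n\to x$, $u_n^*\in\partial f_{\lambda_n}(x_n)$ and $v_n^*\in\partial g_{\mu_n}(x_n)$ with $u_n^*+v_n^*\to x^*$. The proximal points of $x_n$ for $f_{\lambda_n}$ are bounded, by the inequality used in (c). So (1) gives $\|u_n^*\|=O(n)$, and hence $\|v_n^*\|=O(n)$. Applying (1) to $g$, we get $x\in\overline{\operatorname{dom}g}$. By symmetry, $x\in C$.

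*Part 2.* Assertion 3 of Lemma 2.1 involves $\lambda_n$ and $\mu_n$ only through their sum.

*Part 3.* The empty set is the intersection of the subdifferentials of two distinct linear forms. So let $(y,y^*)\in T$ and $(x,x^*)\notin T$. We seek $h\in\Gamma(X)$ with $T\subset\partial h$ and $(x,x^*)\notin\partial h$.

Choose $\nu_n\to0^+$ so that $(x,x^*)$ stays at a positive distance from the graphs of $\partial(f_{\nu_n}+g)$. Let $(y_n)$ be adapted to $(y,y^*)$ and set
$$\phi_n=f_{\nu_n}+g-(f_{\nu_n}+g)(y_n).$$
By Lemma 2.2, the ultralimit $k$ is proper and $T\subset\partial k$. Observations (c) and (d) show that $\operatorname{dom}k\subset C$.

After a translation and the subtraction of a linear form, assume $(x,x^*)=(0,0)$. If $0\notin\partial k(0)$, take $h=k$. Otherwise put
$$\beta=k(0)=\min k,\qquad\alpha=\lim_{\mathcal U}\inf_{B_X}\phi_n\le\beta.$$
If $\alpha=\beta$, then for each $\varepsilon>0$ we have $\inf_{\varepsilon B_X}\phi_n<\inf_{B_X}\phi_n+\varepsilon$ for some $n$. By (E), this contradicts the choice of $(\nu_n)$. Hence $\alpha<\beta$.

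Take $w_n\in B_X$ with $\lim_{\mathcal U}\phi_n(w_n)=\alpha$, and let $w$ be the weak limit of $(w_n)$ along $\mathcal U$. In finite dimensions we would get $k(w)\le\alpha<\min k$, which is impossible. So in that case $h=k$ always works.

In general, define
$$k^-=\sup_{(z,z^*)\in T}\,[k(z)+\langle z^*,\cdot-z\rangle].$$
Any $h\in\Gamma(X)$ with $k^-\le h\le k$ satisfies $T\subset\partial h$. Testing the sequences adapted to points of $T$ against $(w_n)$ gives $k^-(w)\le\alpha<\beta$.

We claim that $w$ can be modified, keeping $k^-(w)<\beta$, so that $\langle z^*,w\rangle<0$ for some $(z,z^*)\in T$. From $k(y)\ge\beta$ we get $\langle y^*,w-y\rangle<0$. Moving $w$ slightly towards $y$, we may therefore assume $\langle y^*,w\rangle\ne0$. If now $\langle z^*,w\rangle\ge0$ for all $(z,z^*)\in T$, then $k^-(-w)\le k^-(w)$ and $\langle y^*,-w\rangle<0$, and we replace $w$ by $-w$. This proves the claim.

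Choose $\gamma\in\,]k^-(w),\beta[$. For small $t>0$,
$$\ell:=\gamma+t\langle z^*,\cdot\rangle\le(1-t)\beta+t\,[k(z)+\langle z^*,\cdot-z\rangle]\le k.$$
The function $h=\max(k^-,\ell)$ lies between $k^-$ and $k$, and $h(w)<\gamma\le h(0)$. Thus $0\notin\partial h(0)$. ∎

The renormalized sum exists for a large class of finite-dimensional data.

**Corollary 2.1** *Let $X=\mathbb R^N$ and $C\neq\emptyset$. Suppose that $f$, $g$ and the norm are semialgebraic, or definable in one o-minimal structure. Then $T=\limsup_{\lambda,\mu\to0^+}(\partial f_\lambda+\partial g_\mu)$, and $T$ is either empty or maximal monotone. It is maximal monotone if $C$ is bounded.*

**Proof.** The distance from a given pair to $\partial(f_\nu+g)$ is a definable function of $\nu$, so it has a limit in $[0,+\infty]$ as $\nu\to0^+$ [6]. With Lemma 2.1, this gives the equality. In finite dimensions, a nonempty graph limit of maximal monotone operators is maximal monotone (Attouch; see [8, Theorem 3.5]).

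If $C$ is bounded, minimize $f_\nu+g$ over a closed ball containing $C$ in its interior. By (c) and (d), the minimizers cluster at some $x\in C$. Hence $(x,0)$ belongs to the upper limit. ∎

## 3. Dependence on the norm

Let $\|\cdot\|'$ be a second norm with $a\|\cdot\|\le\|\cdot\|'\le b\|\cdot\|$. We call $d=b/a$ the distortion, and write $T'$ for the variational sum of $\partial f$ and $\partial g$ formed with $\|\cdot\|'$.

**Theorem 3.3** *Suppose that $T=\partial h$ with $h\in\Gamma(X)$, and that $\kappa=\kappa(f,g)<\infty$. Then there is $h'\in\Gamma(X)$ such that*
$$T'\subset\partial h'\qquad\text{and}\qquad h\le h'\le h+\kappa\log d.$$
*In particular, $T'=\partial h'$ if $T'$ is maximal monotone, and $T'\subset T$ if $\kappa=0$.*

The proof rests on the behavior of the divergent constant. Write $\phi_\nu=f_\nu+g$, fix $(y,y^*)\in T$, and put
$$c(\nu)=\inf\{\phi_\nu(w)-\langle y^*,w-y\rangle:w\in y+B_X\}.$$
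This is finite, because $y\in C$, and nonincreasing in $\nu$.

**Lemma 3.3** *Assume the hypotheses of Theorem 3.3, and let $\nu_n\to0^+$.*

1. *If $(y_n)$ is adapted to $(y,y^*)$ for $(\phi_{\nu_n})$, then $\phi_{\nu_n}(y_n)-c(\nu_n)\to0$.*
2. *The ultralimit of $\phi_{\nu_n}-c(\nu_n)$ is $h-h(y)$.*
3. *For every $d>1$, $\ \liminf_{\nu\to0^+}[c(\nu/d^2)-c(\nu)]\le\kappa\log d$.*

**Proof.** Part 1 follows from the definitions. By Lemma 2.2, the ultralimit in part 2 is proper, vanishes at $y$, and has a subdifferential containing $\partial h$. Rockafellar's theorem identifies it.

For part 3, let $\varepsilon>0$. Choose $\delta_n\to0^+$ and bounded $u_n,v_n$ with
$$\|u_n-v_n\|\le\delta_n,\qquad f(u_n)+g(v_n)\le(\kappa+\varepsilon)\log(1/\delta_n).$$
With $\nu_n=\delta_n^2$, part 1 gives
$$c(\nu_n)\le\phi_{\nu_n}(v_n)+O(1)\le(\kappa+\varepsilon)\log(1/\delta_n)+O(1).$$
Therefore $\liminf c(\nu)/\log(1/\nu)\le\kappa/2$.

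Now suppose that $c(\nu/d^2)-c(\nu)\ge\ell>0$ for all small $\nu$. Summing these inequalities and using monotonicity, we get
$$c(\nu)\ge\frac{\ell\log(1/\nu)}{2\log d}-O(1).$$
Hence $\ell\le\kappa\log d$. ∎

**Proof of Theorem 3.3.** Multiplying a norm by a constant does not change the variational sum, so assume $a=1$ and $d>1$. Let $\phi_\nu'$ be the analogue of $\phi_\nu$ for $\|\cdot\|'$. Then
$$\phi_\nu\le\phi_\nu'\le\phi_{\nu/d^2}.$$
Choose $\nu_n\to0^+$ with $c(\nu_n/d^2)-c(\nu_n)\to\ell\le\kappa\log d$, and let $k'$ be the ultralimit of $\phi'_{\nu_n}-c(\nu_n)$. Applying part 2 of Lemma 3.3 to $(\nu_n)$ and to $(\nu_n/d^2)$, we obtain
$$h-h(y)\le k'\le h-h(y)+\ell.$$
So $k'$ is proper, and $T'\subset\partial k'$ by Theorem 2.2 and Lemma 2.2. Take $h'=k'+h(y)$. ∎

The bound cannot be improved for any $\kappa>0$ and $d>1$.

**Example 3.1** On $\mathbb R^3$, let $g$ be the indicator function of the axis $\{s=t=0\}$, and let
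$$f(z,s,t)=\max(z-\kappa\log s,\ -z-\kappa\log t)\quad\text{for }s,t>0,$$
with $f=+\infty$ elsewhere. Then $\kappa(f,g)=\kappa$. Use the norm $(z^2+d^2s^2+t^2)^{1/2}$ and put
$$h_d(z)=\frac\kappa2\log\big(d^2e^{2z/\kappa}+e^{-2z/\kappa}\big).$$
The inequality $f\le m$ means $s\ge e^{(z-m)/\kappa}$ and $t\ge e^{(-z-m)/\kappa}$. Therefore
$$\inf_{s,t}\Big[f(z,s,t)+\frac{d^2s^2+t^2}{2\nu}\Big]=\min_m\Big[m+\frac{e^{2(h_d(z)-m)/\kappa}}{2\nu}\Big]=h_d(z)+\text{const}(\nu).$$
So $f_\nu+g=(h_d)_\nu+g+\text{const}(\nu)$, and the variational sum is $\partial(h_d+g)$. The range of $h_d-h_1$ is exactly $]0,\kappa\log d[$.

When $\kappa=0$ the regularization can be eliminated. For intersecting domains, sequential formulas like the next one are due to Thibault [14], Penot [11] and Jourani [9, Theorem 3.3]; see [10] for the product form of the last condition.

**Theorem 3.4** *If $T=\partial h$ with $h\in\Gamma(X)$ and $\kappa(f,g)=0$, then the following are equivalent:*

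1. *$x^*\in\partial h(x)$;*
2. *there exist $u_n,v_n\to x$, $u_n^*\in\partial f(u_n)$ and $v_n^*\in\partial g(v_n)$ such that*
$$\|u_n^*+v_n^*-x^*\|\to0\qquad\text{and}\qquad\|u_n-v_n\|\,\|v_n^*\|\to0.$$

**Proof.** $1\Rightarrow2$. Define $c$ using $(y,y^*)=(x,x^*)$. By Lemma 3.3, choose $\nu_n\to0^+$ with $c(\nu_n)-c(2\nu_n)\to0$. By Theorem 2.2 there are $v_n\to x$, $u_n^*\in\partial f_{\nu_n}(v_n)$ and $v_n^*\in\partial g(v_n)$ with $u_n^*+v_n^*\to x^*$.

Let $u_n$ be a proximal point of $v_n$ for $f_{\nu_n}$. Since $(v_n)$ is adapted,
$$c(2\nu_n)\le\Phi_{2\nu_n}(u_n,v_n)+o(1)=c(\nu_n)-\frac{\|u_n-v_n\|^2}{4\nu_n}+o(1).$$
Thus $u_n\to x$. By (1), $u_n^*\in\partial f(u_n)$ and
$$\|u_n-v_n\|\,\|u_n^*\|=\|u_n-v_n\|^2/\nu_n\to0.$$
As $u_n^*+v_n^*$ is bounded, assertion 2 follows.

$2\Rightarrow1$. Put $t_n=1+\|u_n^*\|$. Choose $s_n>\|u_n-v_n\|$ with $s_nt_n\to0$, and let $\nu_n=s_n/t_n$. Then
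$$\phi_{\nu_n}(v_n)\le f(u_n)+g(v_n)+\tfrac12s_nt_n,$$
$$f_{\nu_n}(w)\ge f(u_n)+\langle u_n^*,w-u_n\rangle-\tfrac12s_nt_n\qquad(w\in X).$$
Adding the subgradient inequality for $g$, we find
$$\phi_{\nu_n}(w)\ge\phi_{\nu_n}(v_n)+\langle u_n^*+v_n^*,w-v_n\rangle-2s_nt_n.$$
By Lemma 2.1, $(x,x^*)\in\liminf\partial\phi_{\nu_n}$. This lower limit is monotone and contains $\partial h$, so it equals $\partial h$. ∎

Assertion 2 is the same for all equivalent norms. Example 3.1 therefore shows that the equivalence can fail for every $\kappa>0$.

We now go past the threshold. Any two nonproportional equivalent norms admit a subspace $Z$ as in the next theorem: intersect the kernels of two functionals at which the dual norms have different ratios.

**Theorem 3.5** *Let $Z\subset X$ be a closed subspace of codimension two such that the two dual norms are not proportional on $Z^\perp$. Let $g=\Psi_Z$, and let $h,h'\in\Gamma(X)$ have domains in $Z$.*

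1. *If $\omega(\delta)/\log(1/\delta)\to+\infty$ as $\delta\to0^+$, there is $f\in\Gamma(X)$ such that $(f,g)$ has growth at most $\omega$, $T=\partial h$ and $T'=\partial h'$.*
2. *There is $f\in\Gamma(X)$ with $\kappa(f,g)<\infty$, $T=\partial h$ and $T'=\partial h'$ if and only if $h$ and $h'$ have the same domain and $h-h'$ is bounded on it.*

We use the Lipschitz regularization $h^{[L]}=\inf_u\,[h(u)+L\|\cdot-u\|]$, which increases to $h$ as $L\to\infty$. If $(z,z^*)\in\partial h$ and $L\ge\|z^*\|$, then $h^{[L]}$ is convex and $L$-Lipschitz, and
$$h(z)+\langle z^*,\cdot-z\rangle\le h^{[L]}\le h.\tag{2}$$

**Proof.** *Step 1. There are $p,p'\in Z^\perp$, $y,y'\in X$ and $\theta>1$ with*
$$\langle p,y\rangle=\|p\|\,\|y\|=1,\qquad\langle p',y'\rangle=\|p'\|'\,\|y'\|'=1,\qquad\langle p',y\rangle=\langle p,y'\rangle=\theta.\tag{3}$$

Choose a line $p_t=p_0+tq$ in $Z^\perp\setminus\{0\}$ on which the ratio of $N_1(t)=\|p_t\|$ and $N_2(t)=\|p_t\|'$ is not constant. These functions are positive and convex. Hence at some point both are differentiable, with distinct logarithmic derivatives $\rho_1,\rho_2$. We may suppose that this point is $t=0$ and, changing the sign of $q$, that $\rho_1>\rho_2$.

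By reflexivity, choose $y$ and $y_t$ with
$$\langle p_0,y\rangle=\|p_0\|\,\|y\|=1,\qquad\langle p_t,y_t\rangle=\|p_t\|'\,\|y_t\|'=1.$$
Then $N_1(0)\langle q,y\rangle\in\partial N_1(0)$ and $N_2(t)\langle q,y_t\rangle\in\partial N_2(t)$. So $\langle q,y\rangle=\rho_1$, and $\langle q,y_t\rangle\to\rho_2$ as $t\to0$. For small $t>0$,
$$\langle p_t,y\rangle\langle p_0,y_t\rangle=1+t(\rho_1-\rho_2)+o(t)>1,$$
and both factors are positive. Take $p=p_0$, $p'=sp_t$ and $y'=y_t/s$, where $s>0$ makes the two factors equal.

By (3), $X=Z\oplus\operatorname{span}\{y,y'\}$. Let $P$ be the associated projection onto $Z$.

*Step 2. Construction for part 1.* Choose $1>\tau_1>\tau_2>\dots\to0$ such that
$$\omega(t\|y\|)\ge(j+1)\log(1/t)\quad\text{for }0<t\le\tau_j.$$
Put $\psi_j(t)=\sum_{i\le j}\log(\tau_i/t)$ for $t>0$, and $\psi_j(t)=+\infty$ for $t\le0$. Let $\psi=\sup_{j\ge1}\psi_j$. Then
$$\psi(t)=\psi_j(t)\le j\log(1/t)\quad\text{on }[\tau_{j+1},\tau_j],\tag{4}$$
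and for each fixed $j$ we have $\psi_j(t)-\psi(t)\to-\infty$ as $t\to0^+$.

Let $k_j=h^{[L+\sqrt j]}$ and $k_j'=(h')^{[L+\sqrt j]}$, with $L$ large enough for these functions to be finite. Define
$$f(x)=\sup_j\ \max\big\{k_j(Px)+\psi_j(\langle p,x\rangle),\ k_j'(Px)+\psi_j(\langle p',x\rangle)\big\}.$$
We claim that, for each $z\in\operatorname{dom}h$,
$$f(z+ty)\le h(z)+\psi(t)\quad\text{for all small }t>0.\tag{5}$$
The first entries of the maxima satisfy this bound because $k_j\le h$. The second entries equal
$$k_j'(z)-j\log\theta+\psi_j(t).$$
Since $k_j'(z)=O(\sqrt j)$, all but finitely many of them satisfy the bound for every $t>0$. The remaining ones satisfy it for small $t$, since $\psi_j-\psi\to-\infty$.

Thus $f\in\Gamma(X)$ and $C\ne\emptyset$. By (4), (5) and the choice of $\tau_j$, the growth is at most $\omega$.

*Step 3. Computation of the sums.* Let $(z,z^*)\in\partial h$ and $\nu_n\to0^+$. Let $t_n$ minimize $\psi(t)+t^2\|y\|^2/(2\nu_n)$, with minimum $c_n$. Then $t_n\to0^+$, and (5) gives
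$$\Phi_{\nu_n}(z+t_ny,z)\le h(z)+c_n.$$

Let $u_n',v_n'$ be bounded with $u_n'-v_n'\to0$. We may assume that $\Phi_{\nu_n}(u_n',v_n')$ is finite. Then $v_n'\in Z$, so $Pu_n'-u_n'\to0$. Moreover, $s_n=\langle p,u_n'\rangle$ satisfies
$$0<s_n\|y\|\le\|u_n'-v_n'\|.$$
In particular, the index $j$ given by (4) at $s_n$ tends to infinity. So (2) yields, for large $n$,
$$f(u_n')\ge h(z)+\langle z^*,Pu_n'-z\rangle+\psi(s_n).$$
Consequently
$$\Phi_{\nu_n}(u_n',v_n')\ge h(z)+c_n+\langle z^*,u_n'-z\rangle-o(1).$$
By Lemma 2.1, $\partial h\subset T$, and maximality gives equality. The same argument with $p'$, $y'$ and $\|\cdot\|'$ gives $T'=\partial h'$.

*Step 4. Part 2.* Necessity follows from Theorem 3.3. Conversely, choose $K>0$ with $K\log\theta\ge\sup_{\operatorname{dom}h}|h-h'|$. Put $\psi(t)=-K\log t$ for $t>0$, and $\psi(t)=+\infty$ otherwise. Let
$$f(x)=\max\{h(Px)+\psi(\langle p,x\rangle),\ h'(Px)+\psi(\langle p',x\rangle)\}.$$
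Then (5) and its counterpart for $h',y'$ hold. So $\kappa(f,g)\le K$, and the estimates of Step 3 apply. ∎

## 4. Operators which are variational sums

We finish with the converse of Theorem 2.2.

**Theorem 4.6** *Let $X$ be separable, and let $M=\bigcap_i\partial h_i$ be nonempty, with $h_i\in\Gamma(X)$. If $\dim X<\infty$, suppose that the domains of the $h_i$ lie in one affine hyperplane. Let $\omega(\delta)\to+\infty$ as $\delta\to0^+$. Then there are $f,g\in\Gamma(X)$, with disjoint domains and growth at most $\omega$, whose variational sum equals $M$ for every equivalent norm.*

**Proof.** *Step 1. The data.* By Lindelöf's theorem we may assume that the family $(h_i)$ is countable. Choose a countable set $S\subset\bigcup_i\operatorname{dom}h_i$ with two properties:

- $M\cap(S\times X^*)$ is dense in $M$;
- for each $i$, the points $(x,h_i(x))$ with $x\in S\cap\operatorname{dom}h_i$ are dense in the graph of $h_i$.

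If $\dim X=\infty$, choose inductively a biorthogonal system $(e_j,e_j^*)$ with $\|e_j^*\|=1$, such that $e_j^*$ vanishes on the first $j$ points of $S$. If $\dim X<\infty$, translate the hyperplane to $\ker e^*$, where $\|e^*\|=1$, and take $e_j^*=e^*$ and $e_j=e$ with $\langle e^*,e\rangle=1$.

Let $i(j)$ take every index infinitely often. Fix $(y,y^*)\in M$ and put
$$L_j=\|y^*\|+j,\qquad k_j=h_{i(j)}^{[L_j]}.$$
By (2), every $(x,x^*)\in M$ belongs to $\partial k_j$ for all large $j$.

Choose $a_j\ge1$ with $a_{j+1}\ge8a_j$ and $|k_j|\le a_j/2$ on $jB_X$. Choose $\delta_j\downarrow0$ with $\omega\ge2a_j$ on $]0,\delta_j]$. Starting from $\sigma_0=1$, choose alternately an increasing sequence $b_n\ge1$ and a decreasing sequence $\sigma_n>0$ such that
$$\frac{2a_n\|e_n\|}{b_n}\le2^{-n}\min\Big(\frac1{L_{n+1}},\sigma_{n-1},\delta_n\Big),\qquad(b_n+L_{n+1})^2a_{n+1}\sigma_n\le\frac1n.\tag{6}$$
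Put
$$w_n=\sum_{j\ge n}\frac{2a_j}{b_j}e_j,\qquad\eta_n=\sum_{j\ge n}\frac{2a_j\|e_j\|}{b_j}.$$
Then
$$\|w_n\|\le\eta_n\le\delta_n,\qquad L_{n+1}\eta_n\to0,\qquad\eta_{n+1}/\sigma_n\to0.\tag{7}$$
In both dimensional cases, $b_j\langle e_j^*,w_n\rangle$ is nonnegative for all $j$ and is at least $2a_j$ for $j\ge n$.

Define
$$f(u)=\sup_j\,[k_j(u)+a_j-b_j\langle e_j^*,u\rangle],\qquad g(v)=\sup_j\,b_j\langle e_j^*,v\rangle.$$
For every $j$,
$$f(u)+g(v)\ge k_j(u)+a_j-b_j\langle e_j^*,u-v\rangle.\tag{8}$$
Taking $u=v$ and letting $j\to\infty$ shows that the domains are disjoint.

*Step 2. An upper estimate.* Fix $x\in S$, so that $0\le g(x)<\infty$. Put
$$v_n=x+g(x)\sum_{j\ge n}e_j/b_j.$$
In finite dimensions $g(x)=0$ and $v_n=x$. In both cases, for large $n$,
$$g(v_n)=g(x)=b_j\langle e_j^*,v_n\rangle\ \ (j\ge n),\qquad\langle e_j^*,v_n\rangle=\langle e_j^*,x\rangle\ \ (j<n).$$

Let $N\in\{n+1,n+2\}$, let $b_n\|z\|\le1$, and put $u=v_n+z+w_N$. Then
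$$\|u-x\|\le(g(x)+1)\eta_n+\|z\|,$$
and $f(u)+g(v_n)=\sup_jA_j$, where
$$A_j=k_j(u)+a_j-b_j\langle e_j^*,z+w_N\rangle+\big[g(x)-b_j\langle e_j^*,v_n\rangle\big].$$
The bracket vanishes for $j\ge n$, and is bounded independently of $j$ and $n$. So there is a constant $K$, depending only on $x$, such that for large $n$
$$A_j\le\begin{cases}\frac32a_{n-1}+K\le a_n/4,&j<n,\\[2pt]k_j(x)+a_j-b_j\langle e_j^*,z\rangle+L_{n+1}\|u-x\|,&n\le j<N,\\[2pt]-b_j\langle e_j^*,z\rangle,&j\ge N.\end{cases}\tag{9}$$
With $z=0$ and $N=n+1$, this gives
$$f(v_n+w_{n+1})+g(v_n)\le k_n(x)+a_n+o(1).\tag{10}$$
Hence $f,g\in\Gamma(X)$ and $x\in C$. Also, for a fixed $R>\|x\|$ and large $n$, we have $e_R(\delta)\le2a_n\le\omega(\delta)$ when $\eta_{n+1}\le\delta\le\eta_n$. So the growth is at most $\omega$.

*Step 3. $T\subset M$.* Put $\phi_n=f+g_{\sigma_n}$. By (8) and (6),
$$\phi_n\ge k_n+a_n-\tfrac12b_n^2\sigma_n=k_n+a_n-o(1).$$
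By (10) and (7), every $\xi\in S$ is the limit of points $\xi_n$ with $\phi_n(\xi_n)\le k_n(\xi)+a_n+o(1)$.

Let $(x,x^*)\in T$ and let $(x_n)$ be adapted to it for $(\phi_n)$. Testing against $(\xi_n)$ gives
$$k_n(x_n)+\langle x^*,\xi-x\rangle\le k_n(\xi)+o(1).$$
Along the indices with $i(n)=i$, the continuous functions $k_n$ increase to $h_i$. It follows that $h_i(x)+\langle x^*,\xi-x\rangle\le h_i(\xi)$ for all $\xi\in S$. By the choice of $S$, we get $x^*\in\partial h_i(x)$ for every $i$.

*Step 4. $M\subset T$.* As $T$ is closed, it suffices to treat $(x,x^*)\in M$ with $x\in S$. Fix $J$ such that $x^*\in\partial k_j(x)$ for $j\ge J$, and put
$$Q(z)=\sup_{j\ge J}\,[k_j(x)+a_j-b_j\langle e_j^*,z\rangle],\qquad m(\nu)=\min_z\Big[Q(z)+\frac{\|z\|^2}{2\nu}\Big].$$
By (8),
$$\Phi_\nu(u',v')\ge m(\nu)+\langle x^*,u'-x\rangle\quad\text{for all }u',v'\in X.\tag{11}$$

Let $\nu\to0^+$. Define $n$ by $\sigma_{n+1}<\nu\le\sigma_n$, and let $z$ attain $m(\nu)$. Testing with $w_{n+2}$ and using (7), we get $m(\nu)\le2a_{n+1}$ for small $\nu$. On the other hand,
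$$Q(z)\ge\frac{a_n}2-b_n\|z\|\ge-b_n^2\nu-\frac{\|z\|^2}{4\nu}.$$
Therefore $\|z\|^2\le12a_{n+1}\sigma_n$, and (6) gives $(b_n+L_{n+1})\|z\|\to0$. In particular, $Q(z)\ge a_n/4$ eventually.

Apply (9) with $N=n+2$. The points $u=v_n+z+w_{n+2}$ and $v_n$ tend to $x$, and
$$f(u)+g(v_n)\le Q(z)+o(1).$$
Furthermore, by (7),
$$\frac{\|u-v_n\|^2}{2\nu}\le\frac{\|z\|^2}{2\nu}+\frac{(\|z\|+\eta_{n+2})\,\eta_{n+2}}{\sigma_{n+1}}=\frac{\|z\|^2}{2\nu}+o(1).$$
Thus $\Phi_\nu(u,v_n)\le m(\nu)+o(1)$. Together with (11) and Lemma 2.1, this gives $(x,x^*)\in T$.

Finally, using an equivalent norm in the regularization changes only fixed constants in Steps 3 and 4. ∎

**Corollary 4.2** *Let $X$ be separable and let $M\subset X\times X^*$ be nonempty. The following are equivalent:*

1. *$M=\partial f\underset{v}{+}\partial g$ for some $f,g\in\Gamma(X)$ with disjoint domains;*
2. *$M$ is an intersection of subdifferentials of functions in $\Gamma(X)$, whose domains lie in one affine hyperplane if $\dim X<\infty$.*

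**Proof.** In finite dimensions, two disjoint nonempty convex sets are separated by a hyperplane, and this hyperplane contains the intersection of their closures. Now apply Theorems 2.2 and 4.6. ∎

In particular, suppose that $X$ is separable and $\dim X\ge2$. Then the boundedness of $e_R$, which is the hypothesis of Theorem 1.1, cannot be relaxed to any growth bound tending to infinity without losing maximality. To see this, apply Theorem 4.6 to $h_1=\Psi_H$ and $h_2=\Psi_H+\|\cdot\|^2$, where $H$ is a closed linear hyperplane.
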